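# Inner pseudo-points and exact minimax bounds for vertex hunting

Claude

*Autonomous unpublished manuscript*

**Abstract.** We observe $n$ points of a $K$-vertex simplex in Gaussian noise of level $\sigma$, with at least $m$ points at each vertex, and wish to estimate the vertices. The bounds of Jin et al. (2024) for pseudo-point SPA require small noise and never fall below $\sigma$. We propose an algorithm whose pseudo-points lie inside the simplex up to a negligible error, and we prove matching upper and lower bounds. Under weak noise, the minimax error has order $\sigma\log^2(n/m)/\log^{3/2}n$. We find its exact constant as a function of the shape of the simplex, allowing $K$ to grow. We also treat strong noise. There the exact constant depends on the simplex only through its smallest enclosing ball, and the condition number drops out.

## 1 Introduction

Let $v_1,\dots,v_K\in\mathbb R^d$, $K\ge2$, be affinely independent. Write $V=[v_1,\dots,v_K]$, and let $\mathcal S_0$ be their convex hull. The data are
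$$X_i=r_i+\epsilon_i,\qquad r_i=V\pi_i,\qquad \epsilon_i\overset{iid}{\sim}N(0,\sigma^2I_d),\qquad 1\le i\le n,\tag{1}$$
where the $\pi_i$ are unknown, non-random probability vectors. A point is *pure* if $r_i$ is a vertex, and each vertex carries at least $m$ pure points. Vertex hunting asks for an estimate $\hat V$ with small loss $\mathrm{err}(\hat V)=\max_k\|\hat v_k-v_k\|$, minimized over relabelings.

Let $s$ be the $(K-1)$th singular value of $[v_1-\bar v,\dots,v_K-\bar v]$, where $\bar v$ is the average vertex. Throughout,
$$p=K-1,\qquad L=\log n,\qquad \beta=\log(n/m)/L,\qquad \kappa=\mathrm{diam}(\mathcal S_0)/s .$$
For a compact set $A$, $\mathrm{rad}(A)$ and $\mathrm{cen}(A)$ are the radius and center of the smallest ball containing it.

The successive projection algorithm (SPA) of Araújo et al. (2001) selects extreme data points, so it inherits the largest noise terms. The pp-SPA of Jin et al. (2024) first projects the data and averages neighbors. Their main theorems (Theorems 2 and 3 there) assume $\sigma\sqrt L/s\to0$ and $d=o(\sqrt n)$. They give the bound $g\sigma\sqrt{2c_0L}$ when $m$ is polynomially larger than $n^{1-c_0}$. When $m\asymp n$, they give $g\sigma$ times a diverging factor such as $\sqrt{\log L}$. The factor $g$ is quadratic in a condition number.

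**Our contributions.** We determine the minimax error of this problem.

* *Weak noise* ($\sigma\sqrt L\ll s$). For $m=o(n)$, the minimax error is $(1+o(1))\,\rho(V)\tau(\beta)\sigma\sqrt L$. Here $\tau(\beta)\asymp\beta^2$ is a universal function. The factor $\rho(V)\le\kappa$ is the radius of an explicit convex set attached to the worst corner.
* *Strong noise* ($\sigma\sqrt L\gg s$). For $m=o(n)$, the minimax error is $(1+o(1))\,\frac14\mathrm{rad}(\mathcal S_0)\beta^2\log^2(\sigma^2L/s^2)$, provided this is $o(s)$.
* For $m\asymp n$, and at the boundary $\sigma\sqrt L\asymp s$, we obtain the rate up to a constant factor.

Section 4.2 gives the precise conditions. They allow $d$ to be as large as $n^{1-a}$ for any fixed $a>0$.

**Related literature.** Bounds for SPA and its preconditioned versions are proportional to $\max_i\|\epsilon_i\|$ (Gillis and Vavasis, 2014, 2015; Barbarino and Gillis, 2024). Barbarino and Gillis also give a counterexample to the deterministic Theorem 1 of Jin et al., which we do not use. Bhattacharyya and Kannan (2020) average subsets of the data. Saberi et al. (2025) and Brunel et al. (2021) assume uniformly distributed $r_i$. Jiang and Ke (2025) note that existing unsupervised bounds do not decay with $n$, and obtain decay by using labels. We need no labels.

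The closest earlier work is Carpentier et al. (2021), on estimating the smallest of $n$ scalar Gaussian means. They prove the order $\log^2(n/m)/\log^{3/2}n$ up to constants. We borrow their use of Chebyshev-type functions that are small on a half-line, and of Hahn–Banach duality for lower bounds. The case $K=2$ is essentially scalar; our subject is the geometry that appears when $K\ge3$.

Bounding a support by nonnegatively weighted means goes back to Lasserre (2011). For $\beta\ge2/3$, $\tau^2/2$ equals the detection boundary of Ingster (1997) and Donoho and Jin (2004). Our weight uses the Bergman kernel approximation of Demailly (1992). The Hermite bound in Appendix C.4 follows Cai and Low (2011) and Wu and Yang (2020).

## 2 A vertex hunting algorithm based on inner pseudo-points

Suppose $Y_i=y_i+\xi_i\in\mathbb R^p$, where $\xi_i\sim N(0,I_p)$ and the $y_i$ lie in a simplex $\mathcal S$. For a function $F\ge0$, a unit vector $u$ and a threshold $c$, the point
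$$z^0(u,c)=\frac{\sum_iy_iF(u'y_i-c)}{\sum_iF(u'y_i-c)}$$
belongs to $\mathcal S$. It is nearly extreme in direction $u$ if $F$ increases fast enough.

Although the $y_i$ are unobserved, both sums have unbiased estimates. Call $(F,h)$ a *weight pair* if $F\ge0$, $h$ is smooth, and $\mathbb Eh(\mu+Z)=F(\mu)$ for $Z\sim N(0,1)$. Write $\dot h$ for the derivative of $h$. Stein's identity leads to the *inner pseudo-point*
$$z(u,c)=\frac{\sum_i[Y_ih(u'Y_i-c)-u\,\dot h(u'Y_i-c)]}{\sum_ih(u'Y_i-c)} .\tag{2}$$
It is *retained* if its denominator is at least $n$. Given a list of thresholds, the *best pseudo-point* $z_u$ is the retained one that maximizes $u'z(u,c)$.

We need two more ingredients.

* *Lifted SPA*, applied to points $x_1,x_2,\dots$, runs SPA on the vectors $(x_i-x_1,\hat D)\in\mathbb R^{K}$, where $\hat D=\max_i\|x_i-x_1\|$. It returns the $K$ selected points. See Barbarino and Gillis (2024) on lifting.
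* The *edge matrix* $E$ at a vertex has as columns the unit vectors pointing to the other vertices. The cone at that vertex is $T=E\mathbb R_+^p$, and we put
$$A(T)=\{x\in-T:\ \mathrm{dist}(x,T)\le1\}.\tag{3}$$

Fix a tuning constant $\alpha\in(0,0.01]$. Let $\omega_0=n^{-\alpha/(100K)}$, and fix an $\omega_0$-net $\mathcal N$ of the unit sphere of $\mathbb R^p$ with $|\mathcal N|\le(3/\omega_0)^p$. We call the method *ip-SPA*. The function $\tau$ and the weight pairs are defined in Section 4.1.

**Algorithm 1 (ip-SPA, weak noise).** Input: the data, $K$, $\sigma$, $m$, $\alpha$.

1. *(Projection.)* Draw a uniformly random index set $I$ of size $\lceil n/L\rceil$. Let $\bar X_I$ be the mean of $\{X_i\}_{i\in I}$, and let $U$ contain the top $p$ eigenvectors of their covariance matrix. For $i\notin I$, set $Y_i=U'(X_i-\bar X_I)/\sigma$.
2. *(Pilot.)* Apply lifted SPA to the $Y_i$. Let $\tilde E_k,\tilde T_k$ be the edge matrices and cones of the resulting simplex. Set $\omega=\max\{\omega_0,(\sqrt L/\hat D)^{1/2}\}$ and $\mathcal U_k=\{u\in\mathcal N:\tilde E_k'u\le-\omega\mathbf 1\}$.
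3. *(Pseudo-points.)* Use the pair of Lemma 3. For $u\in\mathcal U_k$, compute $z_u$ over the thresholds $c\in L^{-3/2}\mathbb Z$ with $|c-\max_iu'Y_i|\le3\sqrt L$.
4. *(Vertices.)* With the minimum taken coordinatewise, set
$$v_k^*=\tilde E_k\min_{u\in\mathcal U_k}(\tilde E_k^{-1}z_u)+\tau(\beta)\sqrt L\;\mathrm{cen}(A(\tilde T_k)).$$

Output: $\hat v_k=\bar X_I+\sigma Uv_k^*$.

**Algorithm 2 (ip-SPA, strong noise).** Additional input: a bound $D\ge\mathrm{diam}(\mathcal S_0)$. Put
$$w_0=D/\sigma,\qquad \ell=\log(e+L/w_0^2),\qquad b_n=\beta^2\ell^2/4.\tag{4}$$
For a width $w$, let $z_u(w)$ be the best pseudo-point for the pair of Lemma 4. The thresholds are $c\in\Delta\mathbb Z$ with $|c-u'\bar Y|\le2w_0$, where $\Delta$ is as in that lemma.

1. *(Projection.)* As in Algorithm 1.
2. *(Pilot.)* Apply lifted SPA to $\{z_u(w_0):u\in\mathcal N\}$. This gives a simplex $\tilde{\mathcal S}$ with vertices $\tilde v_k$.
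3. *(Pseudo-points.)* Let $u_k\in\mathcal N$ be closest to the inward unit normal of the facet opposite $\tilde v_k$. Let $w_k$ be the smallest integer power of $1+\alpha$ that is at least $1+\alpha$ times the width of $\tilde{\mathcal S}$ along $u_k$.
4. *(Vertices.)* Set $v_k^*=z_{u_k}(w_k)+b_n(\tilde v_k-\mathrm{cen}(\tilde{\mathcal S}))$.

Output: $\hat v_k=\bar X_I+\sigma Uv_k^*$.

**Remark 1.** The value of $m$ enters only through the final shift. Omitting that shift in Algorithm 1 costs at most a factor of two in the bound.

**Remark 2.** We take $\sigma$ as known. If $d\ge2p$, Algorithm 1 can use an estimate at no cost (Appendix C.1).

## 3 A deterministic bound for the vertex step

Let $T_k$ be the cone of $\mathcal S_0$ at $v_k$, and define
$$\rho(V)=\max_k\mathrm{rad}(A(T_k)).$$

**Lemma 1.** We have $1/2\le\rho(V)\le\mathrm{rad}(\mathcal S_0)/s$. For a regular simplex, $\rho(V)=\sqrt{(K-1)/(2K)}$. For a triangle with largest angle $\vartheta$, $\rho(V)=1/(2\cos(\vartheta/2))$.

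For a centered simplex, it follows that the factor of Jin et al. satisfies $g\ge30\max\{\rho(V),\rho(V)^2\}$.

The first term in Step 4 of Algorithm 1 is the apex of the smallest translate of the pilot cone that contains the pseudo-points. The true vertex differs from this apex by roughly a multiple of a point of $A(T)$. This gives the following bound.

**Theorem 1.** There is an absolute constant $C$ with the following property. Let $v$ be a vertex of a simplex $\mathcal S\subset\mathbb R^p$ with condition number $\kappa$, and let $E$ and $T$ be its edge matrix and cone. Suppose that
$$\|\tilde E-E\|\le\zeta\qquad\text{and}\qquad\chi:=(K\kappa)^C(\omega+\zeta/\omega)\le1.$$
Let $\mathcal N$ be an $\omega$-net of the unit sphere. Then $\mathcal U=\{u\in\mathcal N:\tilde E'u\le-\omega\mathbf 1\}$ is nonempty.

Suppose further that each $z_u$, $u\in\mathcal U$, is within $\zeta\delta$ of a point $z_u^0\in\mathcal S$ with $u'(v-z_u^0)\le\delta$. Then, with $\tilde T=\tilde E\mathbb R^p_+$ and any $0\le\delta_0\le\delta$,
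$$\Big\|\tilde E\min_{u\in\mathcal U}(\tilde E^{-1}z_u)+\delta_0\,\mathrm{cen}(A(\tilde T))-v\Big\|\le(1+\chi)(2\delta-\delta_0)\,\mathrm{rad}(A(T)).$$

## 4 The bounds for ip-SPA and their optimality

Table 1 summarizes the results for bounded $K$ and $\kappa$.

**Table 1.** Vertex hunting errors, with $m\le c_2n/K$ for a constant $c_2<1$.

| Setting | Bound for pp-SPA | Minimax error, attained by ip-SPA |
|---|---|---|
| weak noise, $m\asymp n$ | $g\sigma\sqrt{\log\log n}$ | $\asymp\sigma(\log n)^{-3/2}$ |
| weak noise, $m=n^{1-c_0}$ | $g\sigma\sqrt{2c_0\log n}$ | $\rho(V)\tau(c_0)\sigma\sqrt{\log n}$ |
| $\sigma\asymp s$, $m\asymp n$ | none | $\asymp s(\log\log n/\log n)^2$ |
| $\sigma\asymp s$, $m=o(n)$, $\beta\log\log n\to0$ | none | $\frac14\mathrm{rad}(\mathcal S_0)(\beta\log\log n)^2$ |

### 4.1 Preliminary results

For $z=x+iy$, let $|z|_+=(x_+^2+y^2)^{1/2}$ be the distance from $z$ to $(-\infty,0]$. Let $\mathcal F$ be the family of subharmonic functions $f$ on $\mathbb C$ such that
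$$f\le0\ \text{ on }(-\infty,0],\qquad f(z)\le\tfrac12(1+|z|_+^2)\ \text{ on }\mathbb C.$$
Put $\Psi=\sup_{f\in\mathcal F}f$ and
$$\tau(\beta)=\begin{cases}\min\{t\ge0:\Psi(t)\ge\beta\},&0<\beta\le3/4,\\ \sqrt2\,(1-\sqrt{1-\beta}),&3/4\le\beta\le1.\end{cases}$$

**Lemma 2.**

(a) $\Psi\in\mathcal F$, $\Psi$ is nondecreasing on $[0,\infty)$, and $0\le\Psi(z)\le\frac4\pi|z|_+^{1/2}$ when $|z|_+<1$.

(b) $0.6\beta^2\le\tau(\beta)\le\sqrt2\beta^2$, and $\tau(\beta)=\sqrt{2\beta-1}$ on $[2/3,3/4]$.

(c) For each $\eta>0$ there is $\gamma>1$ such that $\tau(\beta')\le(1+\eta)\tau(\beta)$ whenever $\beta'\le\min\{\gamma\beta,1\}$.

We need weight pairs that satisfy the variance bound
$$\mathbb E\Big[(1+|\mu|+|Z|)^2\big(|h(\mu+Z)|+|\dot h(\mu+Z)|\big)^2\Big]\le n^{1-\alpha/2}\,(1+F(\mu)).\tag{5}$$
The next three lemmas hold for fixed $\alpha$ and all large $n$.

**Lemma 3.** Let $\Delta=L^{-3/2}$. There are a constant $c_\alpha\in(0,1]$ and a weight pair, depending only on $(n,\alpha)$, such that:

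(a) $|x|F(x)\le\Delta$ for $x\le0$;

(b) $F(x)\ge c_\alpha n^{(1-2\alpha)\beta'}$ whenever $0<\beta'\le1$ and $\tau(\beta')\sqrt L\le x\le5\sqrt L$;

(c) (5) holds for all $\mu\le5\sqrt L$.

**Lemma 4.** Suppose $n^{-o(1)}\le w_0=O(\sqrt L)$ and $w\asymp w_0$. Let $C_1$ be a large enough constant, and let $q$ be the largest odd integer not exceeding $(1-\alpha)L/(\ell+C_1)$. With $\mathsf C_q$ the Chebyshev polynomial of degree $q$, set
$$\Delta=\frac w{q^2},\qquad F(x)=\frac{\Delta\,[\mathsf C_q(1+2x/w)-1]}{2x},\qquad h(x)=\mathbb EF(x+iZ).$$
This is a weight pair, and:

(a) $|x|F(x)\le\Delta$ on $[-w,0]$;

(b) $F(\Delta x^2)=x^{-2}\sinh^2(q\operatorname{arcsinh}(x/q))$ for $x>0$;

(c) (5) holds for $|\mu|\le4w_0$.

**Lemma 5.** Consider at most $n$ independent points $Y_i$ as in Section 2, with $p\le L$ and at least $m/2$ of the $y_i$ at each vertex. Fix $u$, $c$ and a weight pair. Let $v$ be a vertex maximizing $u'v$, and put $\mu_i=u'y_i-c$. Suppose that, for every $i$, (5) holds at $\mu_i$ and
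$$\|y_i-v\|\le n^{\alpha/100}(1+|\mu_i|),\qquad|\mu_i|F(\mu_i)\le n^{\alpha/100}(1+F(\mu_i)).\tag{6}$$
Then, with probability at least $1-n^{-\alpha/15}$:

(a) If $z(u,c)$ is retained, then $\|z(u,c)-z^0(u,c)\|\le n^{-\alpha/6}$.

(b) Suppose $t=u'v-c\ge\Delta>0$, $F(t)\ge4n/m$, and $\mu_iF(\mu_i)\ge-\Delta$ for all $i$. Then $z(u,c)$ is retained and $u'z^0(u,c)\ge c$.

### 4.2 Regularity conditions and main theorems

All parameters may depend on $n$. Let $G$ be the empirical covariance matrix of the $\pi_i$. For a fixed $a>0$, we assume
$$K\log(\kappa L)=o(L),\qquad d\le n^{1-a},\qquad m\ge n^a,\qquad\lambda_{K-1}(G)\ge1/L.\tag{7}$$
The *weak noise* condition is that, for a sufficiently large absolute constant $C_0$,
$$(K\kappa)^{C_0}\,\sigma\sqrt L/s\to0.\tag{8}$$
The *strong noise* condition, which includes the boundary case, is
$$K\kappa=O(1),\qquad D\asymp s,\qquad L^{-1/2}\lesssim\sigma/s\le n^{o(1)},\qquad b_n\to0.\tag{9}$$

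Jin et al. assume that $\lambda_{K-1}(G)$ is bounded below. This forces $K=O(1)$, because $\mathrm{tr}\,G\le1$. For bounded $\kappa$, their conditions therefore imply (7) and (8). If $\kappa$ diverges, our conditions restrict it more than theirs do as stated.

Define
$$\mathcal R_n=\begin{cases}\rho(V)\,\tau(\beta)\,\sigma\sqrt L&\text{under (8)},\\ \mathrm{rad}(\mathcal S_0)\,b_n&\text{under (9)}.\end{cases}$$

**Theorem 2 (weak noise).** Assume (7) and (8), and fix $\eta>0$. For each sufficiently small constant $\alpha$, Algorithm 1 satisfies the following with probability $1-o(1)$.

* If $m=o(n)$, then $\mathrm{err}(\hat V)\le(1+\eta)\mathcal R_n$. Without the final shift, $\mathrm{err}(\hat V)\le(2+\eta)\mathcal R_n$.
* In all cases, $\mathrm{err}(\hat V)\le C_\alpha\,\rho(V)\,\sigma\log^2(n/m)/\log^{3/2}n$, where $C_\alpha$ depends only on $\alpha$.

**Theorem 3 (strong noise).** Assume (7) and (9), and fix $\eta>0$. For each sufficiently small constant $\alpha$, Algorithm 2 satisfies the following with probability $1-o(1)$.

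* If $m=o(n)$ and $\sigma\sqrt L/s\to\infty$, then $\mathrm{err}(\hat V)\le(1+\eta)\mathcal R_n$.
* In all cases, $\mathrm{err}(\hat V)=O(\mathcal R_n)$.

These bounds cannot be improved, even near a given simplex. Let $\Theta_n$ consist of all configurations in model (1) that have

* vertices within $2\mathcal R_n$ of those of $V$,
* at least $m$ pure points per vertex, and
* $\lambda_{K-1}(G)\ge1/L$.

Theorems 2 and 3 apply to arbitrary parameter sequences, so they hold uniformly over $\Theta_n$ (with $2D$ as the input to Algorithm 2).

**Theorem 4 (lower bounds).** Assume the first three conditions in (7).

(a) Suppose that either (8) holds and $\log(n/m)/\log K\to\infty$, or (9) holds with $m=o(n)$ and $\sigma\sqrt L/s\to\infty$. Then, for every $\eta\in(0,1)$,
$$\liminf_{n\to\infty}\ \inf_{\hat V}\ \sup_{\Theta_n}\ \mathbb P\big(\mathrm{err}(\hat V)\ge(1-\eta)^2\mathcal R_n\big)\ge\eta/4 .$$

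(b) Suppose (8) or (9) holds, $K\kappa=O(1)$, and $m\le c_2n/K$ for a constant $c_2<1$. Then, for some $c>0$,
$$\liminf_{n\to\infty}\ \inf_{\hat V}\ \sup_{\Theta_n}\ \mathbb P\big(\mathrm{err}(\hat V)\ge c\,\mathcal R_n\big)\ge c.$$

In case (a), $\mathcal R_n$ is thus asymptotically the smallest error that can be guaranteed with probability tending to one. For bounded $K$, the requirement $\log(n/m)/\log K\to\infty$ just means $m=o(n)$.

When $m=n^{1-c_0}$, Lemma 2(b) shows that $\mathcal R_n$ is at most $c_0^{3/2}\rho(V)/g$ times the pp-SPA bound. When $m\asymp n$, the gain exceeds a factor of order $\log^{3/2}n$.

## 5 Discussion

The geometry of vertex hunting changes at $\sigma\sqrt{\log n}\asymp s$. Below this level, a vertex can be concealed by points close to it, so only the corner matters. Above it, concealment uses whole edges, and the set of plausible positions is a small reflected copy of the simplex.

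Our results are asymptotic and use the Gaussian law of the noise. We make no claim about finite-sample performance. Given the weight pair, the pseudo-points take at most $n^{1+\alpha}$ function evaluations. However, the pair in Lemma 3 is not in closed form, and we do not analyze the cost of tabulating it. We also do not determine the exact constant when $m\asymp n$ or $\sigma\sqrt{\log n}\asymp s$.

## Appendix A. Proof of preliminary lemmas

Write $T^\circ=\{u:u'x\le0\text{ for all }x\in T\}$. We use the identity $\mathrm{dist}(x,T)=\max\{u'x:u\in T^\circ,\|u\|\le1\}$.

### A.1 Proof of Lemma 1

Fix a vertex $v$ with unit edge vectors $e_l$. Since $0,-e_1\in A(T)$, the radius is at least $1/2$.

Let $v+w$ be the point of the opposite facet nearest to $v$. Then $\|w\|\ge s$, and $w'(v_l-v)\ge\|w\|^2$ for the other vertices $v_l$. Take $x=-\sum_la_l(v_l-v)\in A(T)$, with $a_l\ge0$. Testing against $-w/\|w\|\in T^\circ$ gives $\|w\|\sum_la_l\le1$. Hence $A(T)\subset(v-\mathcal S_0)/s$, which proves the upper bound.

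Suppose all $e_l'e_j\ge0$. Then $A(T)$ is the intersection of $-T$ with the unit ball. Let $c$ in the span of the $e_l$ solve $-2c'e_l=1$ for all $l$. For $x=-\sum a_le_l\in A(T)$,
$$\|x\|^2\le\|x\|\le\textstyle\sum a_l=2c'x.$$
So $A(T)$ lies in the circumscribed ball of $0,-e_1,\dots,-e_p$. This ball is minimal when $c$ lies in the convex hull of these points. That covers the regular simplex and planar angles $\vartheta\le\pi/2$, and gives the stated radii.

For $\vartheta>\pi/2$, $A(T)$ lies in the rhombus spanned by $-e_1/\sin\vartheta$ and $-e_2/\sin\vartheta$, and it contains both of these points. They are the ends of the longer diagonal, whose half-length is $1/(2\cos(\vartheta/2))$. ∎

### A.2 Proof of Lemma 2

Fix $f\in\mathcal F$ and $x_0\le0$. Consider the unit disc about $x_0$, slit along $[x_0-1,x_0]$. We have $f\le1$ on the circle and $f\le0$ on the slit. The maximum principle gives
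$$f(z)\le\tfrac4\pi\operatorname{Re}\arctan\sqrt{z-x_0}\le\tfrac4\pi|z-x_0|^{1/2}.$$
Since $0\in\mathcal F$, this proves the two-sided bound in (a). The upper semicontinuous regularization of $\Psi$ is subharmonic. It satisfies both constraints, by this bound and by continuity of $|z|_+$. So it equals $\Psi$, and $\Psi\in\mathcal F$.

For $\theta\in(0,1)$, put $x_*=1/36$ and $\gamma=(1+x_*^2)/(1+\theta^2x_*^2)\in(1,2)$. We claim that $\gamma\Psi(\theta z)$ belongs to $\mathcal F$.

* If $|z|_+\le x_*$, it is at most $2\cdot\frac4\pi\cdot\frac16<\frac12$.
* If $|z|_+\ge x_*$, then $\gamma(1+\theta^2|z|_+^2)\le1+|z|_+^2$.

Thus $\gamma\Psi(\theta z)\le\Psi(z)$. This gives monotonicity. It also gives $\tau(\beta')\le\tau(\beta)/\theta$ for $\beta\le3/4$ and $\beta'\le\min\{\gamma\beta,3/4\}$.

For $t\in[3^{-1/2},2^{-1/2}]$, put $a_1=(1-t^2)/\sqrt t$ and $a_2=(3t^2-1)/(2t)$, both nonnegative. The concave function $a_1\sqrt x+a_2x$ is tangent to $(1+x^2)/2$ at $t$. Also, $\operatorname{Re}\sqrt z$ is subharmonic and at most $|z|_+^{1/2}$. Hence $a_1\operatorname{Re}\sqrt z+a_2\operatorname{Re}z$ belongs to $\mathcal F$, and $\Psi(t)=(1+t^2)/2$.

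This proves the formula on $[2/3,3/4]$ and shows that the two definitions of $\tau(3/4)$ agree. Part (c) now follows from the scaling inequality and the continuity of the explicit formula on $[3/4,1]$.

The choice $t=3^{-1/2}$ gives $\Psi(x)\ge\frac23\,3^{1/4}\sqrt x$ for $x\ge0$. With (a), this yields $(\pi/4)^2\le\tau(\beta)/\beta^2\le1.3$ for $\beta\le3/4$. For $\beta\ge3/4$, put $b=\sqrt{1-\beta}\le1/2$. Then $\tau(\beta)/\beta^2=\sqrt2/((1-b)(1+b)^2)\in[1,\sqrt2]$. ∎

### A.3 Proof of Lemma 3

Constants in this proof may depend on $\alpha$. Put $\theta=1-\alpha$ and $\alpha_1=\alpha/4000$.

**Step 1: capping $\Psi$.** Define
$$\psi(x)=1-\tfrac12(\sqrt2-x_+)_+^2,\qquad Q(x)=\begin{cases}\frac12(1+x_+^2),&x\le2^{-1/2},\\ \psi(x),&x\ge2^{-1/2}.\end{cases}$$
The harmonic function $f_0(z)=\operatorname{Re}(\sqrt2z-z^2/2)$ belongs to $\mathcal F$. It equals $\frac12(1+|z|_+^2)$ on the line $x=2^{-1/2}$, so $\Psi=f_0$ on that line.

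Let $\Psi^*=\Psi$ to the left of the line, and $\Psi^*=Q(x)+y^2/2$ on the line and to its right. On the right, $\Psi^*$ is $C^{1,1}$ with nonnegative Laplacian. Near the line, $\Psi^*\ge f_0$, with equality on it. Hence $\Psi^*$ is subharmonic on $\mathbb C$, and
$$0\le\Psi^*\le Q(x)+y^2/2.$$
On $[0,\infty)$, $\Psi^*$ is nondecreasing, $\Psi^*\ge\psi$, and $\Psi^*(\tau(\beta'))\ge\beta'$. By Lemma 2(b), $\Psi^*(t)\ge\sqrt{t/5}$ on $[0,5]$.

We also have
$$2Q(x)-(x-t)^2\le1+\psi(t)\qquad\text{for all real }x,t.\tag{A.1}$$
For $t\le0$, use $Q\le(1+x_+^2)/2$. For $t\ge\sqrt2$, use $Q\le1$. Otherwise the left side is concave in $x$, and its maximum $1+\psi(t)$ is attained at $x=(\sqrt2+t)/2$.

**Step 2: an entire function with this growth.** We use the one-variable case of Ohsawa and Takegoshi (1987, Theorem 1):

> If $\varphi$ is subharmonic on $\mathbb C$ and $\varphi(0)>-\infty$, there is an entire $f$ with $f(0)=1$ and $\int|f|^2e^{-\varphi}(1+|z|^2)^{-2}\,dA\le Ce^{-\varphi(0)}$, where $C$ is absolute.

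Let $\varphi(z)=\theta L\Psi^*(z/\sqrt L)$. Let $(f_j)$ be an orthonormal basis of the space of entire functions with
$$\|f\|^2=\Delta^{-2}\int|f|^2e^{-\varphi}(1+|z|^2/\Delta^2)^{-2}\,dA<\infty.$$
Put $B(z)=\sum_j|f_j(z)|^2=\sup_f|f(z)|^2/\|f\|^2$. Then
$$c\,(1+|z|/\Delta)^{-4}e^{\varphi(z)}\le B(z)\le C(1+|z|/\Delta)^4\sup_{|z'-z|\le\Delta}e^{\varphi(z')}.\tag{A.2}$$
The upper bound is the sub-mean inequality. For the lower bound, apply the quoted theorem to $\varphi(z+\Delta\,\cdot)$ and use $1+|z_1-z_2|^2\le2(1+|z_1|^2)(1+|z_2|^2)$.

Define
$$F(z)=c_*\Big(\frac{\sinh(\alpha_1\sqrt{z/\Delta})}{\alpha_1\sqrt{z/\Delta}}\Big)^{12}\sum_jf_j(z)\overline{f_j(\bar z)}.$$
The sum is entire, is bounded by $\sqrt{B(z)B(\bar z)}$, and equals $B$ on $\mathbb R$. The twelfth power is entire, nonnegative on $\mathbb R$, and at least $1$ on $[0,\infty)$. Its modulus is at most $C(1+|z|/\Delta)^{-6}\exp(12\alpha_1\sqrt{|z|_+/\Delta})$.

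**Step 3: claims (a) and (b).** By Lemma 2(a), $\varphi\le4/\pi$ within distance $\Delta$ of $(-\infty,0]$. So for a small constant $c_*$ we have $F(x)\le(1+|x|/\Delta)^{-2}$ when $x\le0$. This gives (a).

For $0\le x\le5\sqrt L$, (A.2) gives
$$F(x)\ge c\,(1+x/\Delta)^{-4}\exp\{\theta L\Psi^*(x/\sqrt L)\}.\tag{A.3}$$
Since $L\Psi^*(x/\sqrt L)\ge\sqrt{x/(5\Delta)}$, the polynomial factor is at least $c\exp\{-\alpha L\Psi^*(x/\sqrt L)\}$. This gives (b).

**Step 4: claim (c).** We have $\sqrt{|z|_+/\Delta}\le L+|z|_+^2$, and $Q$ is $1$-Lipschitz. Combining these facts with (A.2) and Cauchy's estimate on discs of radius $\Delta$ gives
$$|F(z)|+|\dot F(z)|\le\frac C{(1+|x|)^2}\exp\Big\{\theta LQ\Big(\frac x{\sqrt L}\Big)+\frac{\theta y^2}2+13\alpha_1(L+x_+^2+y^2)\Big\}.$$
The total coefficient of $y^2$ is below $1/2$. Hence $h(x)=\mathbb EF(x+iZ)$ is well defined, real and smooth. For an independent copy $Z'$ of $Z$, the mean value property gives $\mathbb Eh(\mu+Z)=\mathbb EF(\mu+Z+iZ')=F(\mu)$.

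Shifting the contour to any real $b$,
$$h(x)=(2\pi)^{-1/2}\int F(b+iy)\,e^{(b+iy-x)^2/2}\,dy,$$
and the same identity links $\dot h$ to $\dot F$. Take $x=\mu+2\xi$ and $b=\mu+\xi$, with $\mu\le5\sqrt L$. Then $b_+^2\le50L+2\xi^2$, and by (A.1),
$$\begin{aligned}(|h(x)|+|\dot h(x)|)^2e^{-2\xi^2}&\le C(1+|b|)^{-4}\exp\{2\theta LQ(b/\sqrt L)-\xi^2+26\alpha_1(L+b_+^2)\}\\&\le C(1+|b|)^{-4}\,n^{1-2\alpha/3}\,e^{\theta L\psi(\mu/\sqrt L)}\,e^{-\alpha\xi^2/2}.\end{aligned}$$
Also $1+|\mu|+2|\xi|\le(1+|b|)(1+3|\xi|)$. By (A.3), and since $\psi=0$ on $(-\infty,0]$, we have $e^{\theta L\psi(\mu/\sqrt L)}\le CL^8(1+F(\mu))$. Integrating over $\xi$ proves (5). ∎

### A.4 Proof of Lemma 4

Since $q$ is odd, $\mathsf C_q\le1$ on $(-\infty,1]$ and $\mathsf C_q\ge1$ on $[1,\infty)$. So $F\ge0$. Unbiasedness follows from the mean value property, as in A.3. Claim (a) follows from $|\mathsf C_q|\le1$ on $[-1,1]$. Claim (b) follows from $\mathsf C_q(1+2y^2)=\cosh(2q\operatorname{arcsinh}y)$.

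We have $|\mathsf C_q(z)|\le(1+2|z|)^q$. The maximum principle and Cauchy's estimate then give
$$|F(z)|+w|\dot F(z)|\le2(11+4|z|/w)^q.$$
The $L^{2q+2}$ norm of $|Z+iZ'|$ is $O(\sqrt q)$. By Jensen's and Minkowski's inequalities, the left side of (5) is at most
$$n^{o(1)}[C(1+q/w^2)]^{q+1}\le n^{o(1)}e^{(q+1)(\ell+C_1)}\le n^{1-\alpha+o(1)}.$$
Here we used $q\le L$ and $\ell=o(L)$. ∎

### A.5 Proof of Lemma 5

Let $\hat M$ and $\hat W$ be the numerator and denominator in (2), and let $W=\sum_iF(\mu_i)$. Then $\mathbb E\hat W=W$. By Stein's identity,
$$\mathbb E(\hat M-v\hat W)=\sum_i(y_i-v)F(\mu_i).$$
The part of $\xi_i$ orthogonal to $u$ is independent of $u'\xi_i$. So by (5) and (6), the total variances of $\hat W$ and $\hat M-v\hat W$ are at most $CKn^{\alpha/50}n^{1-\alpha/2}(n+W)$. By Chebyshev's inequality, with probability at least $1-n^{-\alpha/15}$, both are within $n^{-\alpha/5}(n+W)$ of their means. We work on this event.

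(a) If $\hat W\ge n$, then $W\ge n/2$, and (6) gives $\|z^0-v\|\le Cn^{\alpha/50}$. Therefore $\|z-z^0\|\le Cn^{\alpha/50-\alpha/5}\le n^{-\alpha/6}$.

(b) The pure points give $W\ge(m/2)F(t)\ge2n$, so $\hat W\ge n$. Moreover,
$$W(u'z^0-c)=\sum_i\mu_iF(\mu_i)\ge2n\Delta-n\Delta>0.\qquad∎$$

## Appendix B. Analysis of the pilot and vertex steps

From here on, $\Lambda$ denotes a quantity bounded by an absolute power of $K\kappa$. It may change from line to line. An edge matrix satisfies $\|E\|\le\sqrt p$ and $\|E^{-1}\|\le\kappa$.

### B.1 Lifted SPA

**Lemma B.1.** Suppose every $x_i$ is within $\epsilon$ of a simplex $\mathcal S\subset\mathbb R^p$, and every vertex is within $\epsilon$ of some $x_i$. If $\epsilon\le s/\Lambda$, then lifted SPA has error at most $C\kappa^2\epsilon$.

*Proof.* We use Gillis and Vavasis (2014, Theorem 3). Let $M$ be a vertex matrix of rank $K$ with a pure point at each vertex, and put $g_M=1+80\max_k\|M_k\|^2/s_K^2(M)$. If all noise vectors have norm at most $\epsilon\le s_K(M)/(4\sqrt Kg_M)$, then SPA has error at most $g_M\epsilon$.

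Here $M_k=(v_k-x_1,\hat D)$, and both $\hat D$ and $\|M_k\|$ are of order $\mathrm{diam}(\mathcal S)$. For $b\in\mathbb R^K$, we have $|\mathbf 1'b|\le\|Mb\|/\hat D$ and
$$s\,\|b-(\mathbf 1'b/K)\mathbf 1\|\le\|Mb\|+\|\bar v-x_1\|\,|\mathbf 1'b|\le C\|Mb\|.$$
Hence $s_K(M)\ge s/C$ and $g_M\le C\kappa^2$. ∎

### B.2 Proof of Theorem 1

Translate and rescale so that $v=0$ and $\delta=1$. Let $u_0=-(E')^{-1}\mathbf 1\in T^\circ$, so that $\|u_0\|\le\Lambda$. For $x\in-T$,
$$\|x\|\le u_0'x\le\Lambda\,\mathrm{dist}(x,T).\tag{B.1}$$
In particular, $A(T)$ lies in a ball of radius $\Lambda$ about the origin.

For any invertible $M$, we have $MA(T)\subset\|M\|A(MT)$. Applying this to $M=\tilde EE^{-1}$ and to its inverse bounds the Hausdorff distance:
$$d_H(A(T),A(\tilde T))\le\Lambda\zeta.\tag{B.2}$$

Given a unit vector $u\in T^\circ$, normalize $u+4\omega u_0$ and take a nearest point $u_1\in\mathcal N$. Then $E'u_1\le-2\omega\mathbf 1$. Since $\zeta\le\omega/2$, we get $u_1\in\mathcal U$. Thus every unit vector of $T^\circ$ is within $\Lambda\omega$ of $\mathcal U$.

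Conversely, each $u\in\mathcal U$ satisfies $E'u\le-(\omega/2)\mathbf 1$. Hence
$$\|y\|\le-(2/\omega)\,u'y\qquad\text{for }y\in T,\tag{B.3}$$
and so $\|z_u^0\|\le2/\omega$.

Put $y^*=\tilde E\min_u(\tilde E^{-1}z_u)$ and $y^0=E\min_u(E^{-1}z_u^0)$. The coordinatewise minimum is Lipschitz in the sup norm, so $\|y^*-y^0\|\le\Lambda\zeta/\omega$.

Since all $z^0_u$ lie in $T$, the point $x=-y^0$ lies in $-T$. Since $z_u^0-y^0\in T$, we have $u'x\le-u'z_u^0\le1$ for every $u\in\mathcal U$. Therefore $\mathrm{dist}(x,T)\le1+\Lambda\omega\|x\|$. By (B.1), $\mathrm{dist}(x,T)\le1+\Lambda\omega$, so $x$ is within $\Lambda\omega$ of $A(T)$.

Let $\tilde c=\mathrm{cen}(A(\tilde T))$. By (B.2), and since $0\in A(\tilde T)$, both $\|y^*+\tilde c\|$ and $\|\tilde c\|$ are at most $\mathrm{rad}(A(T))+\Lambda(\omega+\zeta/\omega)$. Finally,
$$\|y^*+\delta_0\tilde c\|\le\|y^*+\tilde c\|+(1-\delta_0)\|\tilde c\|,$$
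and $\mathrm{rad}(A(T))\ge1/2$. The claim follows. ∎

## Appendix C. Proof of the main theorems

### C.1 The projection step

In both regimes, $K\kappa\le n^{o(1)}$ and $\sigma/s\le n^{o(1)}$. The statements below hold with probability $1-o(1)$.

By Markov's inequality and $K=o(L)$, each vertex keeps at least $m/2$ pure points outside $I$. The covariance matrix $G_I$ of $\{\pi_i\}_{i\in I}$ satisfies $\|G_I-G\|=O_P(\sqrt{L/n})$. Hence $\lambda_p(VG_IV')\ge s^2/(2L)$.

By the standard operator norm bounds for Gaussian matrices, the sample covariance on $I$ differs from $VG_IV'+\sigma^2I_d$ by $O_P((\kappa s\sigma+\sigma^2)\sqrt{dL/n})$. Let $H_0$ be the projection onto the direction space of $\mathcal S_0$. The Davis–Kahan theorem gives
$$\|UU'-H_0\|\le n^{o(1)}(\sigma/s)\sqrt{d/n}\le n^{-a/3}.$$
Consequently, every point of $\mathcal S_0$ is within $n^{o(1)}\sigma\sqrt{d/n}$ of the fitted plane. This is $o(\mathcal R_n)$, because $\mathcal R_n\ge\sigma n^{-o(1)}$.

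Condition on $I$ and $\{X_i\}_{i\in I}$. The $Y_i$ then follow the model of Section 2, with $\mathcal S=U'(\mathcal S_0-\bar X_I)/\sigma$. This simplex is a copy of $\mathcal S_0/\sigma$ with distortion at most $1+n^{-a/3}$. By (B.2), $\rho$ changes by a factor $1+o(1)$, and so do $\kappa$ and the enclosing radius. It therefore suffices to prove Theorems 2 and 3 for the $Y_i$, with $\sigma=1$.

*Justification of Remark 2.* Let
$$\hat\sigma^2=\frac{\sum_{i\notin I}\|(I_d-UU')(X_i-\bar X_I)\|^2}{(d-p)(n-|I|)}.$$
Under the same conditioning, $\hat\sigma$ is independent of the $U'X_i$. For $d\ge2p$, the bounds above give $\hat\sigma^2/\sigma^2=1+O_P((np)^{-1/2})$. Given $\hat\sigma$, the law of the data standardized by $\hat\sigma$ therefore has $\chi^2$-divergence $O_P(1)$ from the unit-variance law with the same means. Events of probability $o(1)$ remain so.

### C.2 Proof of Theorem 2

We have $|\mathcal N|\le n^{\alpha/100+o(1)}$. With probability $1-o(1)$, $\|\xi_i\|\le3\sqrt L$ and $|u'\xi_i|\le1.5\sqrt L$ for all $i$ and all $u\in\mathcal N$.

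Fix a vertex $v$ of $\mathcal S$, with edge matrix $E$ and pilot label $k$. Lemma B.1 gives $\|\tilde E_k-E\|\le\zeta:=\Lambda\omega^2$. Conditions (7) and (8) give $\Lambda\omega\to0$. So $\chi\to0$ in Theorem 1.

Every pair $(u,c)$ used for this vertex belongs to the non-random set
$$\{u\in\mathcal N,\ c\in\Delta\mathbb Z:\ E'u\le-(\omega_0/2)\mathbf 1,\ |u'v-c|\le5\sqrt L\}.$$
For such pairs, $\mu_i\le5\sqrt L$. As in (B.3), $\|y_i-v\|\le(2/\omega_0)(5\sqrt L+|\mu_i|)$. Together with Lemma 3, this verifies (5) and (6). There are at most $n^{\alpha/100+o(1)}$ pairs over all vertices, so the conclusions of Lemma 5 hold for all of them with probability $1-o(1)$.

Take $\alpha<a/3$ and set
$$\beta'=\frac{\log(4n/(c_\alpha m))}{(1-2\alpha)L}.$$
Then $\beta\le\beta'\le1$ for large $n$. For each $u\in\mathcal U_k$, some threshold in the algorithm's list satisfies
$$\tau(\beta')\sqrt L+\Delta\le u'v-c\le\tau(\beta')\sqrt L+2\Delta,$$
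because the right side is below $1.5\sqrt L$. By Lemma 3, this threshold meets the hypotheses of Lemma 5(b). Hence $z_u$ exists and lies within $n^{-\alpha/6}$ of a point $z_u^0\in\mathcal S$ with
$$u'(v-z_u^0)\le\delta:=\tau(\beta')\sqrt L+3\Delta.$$

Since $n^{-\alpha/6}\le\zeta\delta$, Theorem 1 applies. With $\delta_0=\tau(\beta)\sqrt L$, the error is at most $(1+o(1))\rho(V)(2\delta-\delta_0)$. Without the shift, it is at most $(2+o(1))\rho(V)\delta$.

If $m=o(n)$, then $\beta'/\beta\to1/(1-2\alpha)$ and $\Delta=o(\delta_0)$. By Lemma 2(c), $\delta\le(1+\eta/3)\delta_0$ for small $\alpha$ and large $n$. This proves the first claim.

In general $\log(n/m)\ge\log2$, so Lemma 2(b) gives $\delta\le C_\alpha\log^2(n/m)L^{-3/2}$. This proves the second claim. ∎

### C.3 Proof of Theorem 3

With probability $1-o(1)$, $\bar Y$ is within $o(w_0)$ of $\mathcal S$. Then every threshold used satisfies $|\mu_i|\le4w_0$ for all $i$.

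Consider all triples $(u,c,w)$ with this property, where $w$ is $w_0$ or a power of $1+\alpha$ within a large constant factor of $w_0$. There are at most $n^{\alpha/100+o(1)}$ of them. Lemma 4 gives (5), and (6) holds because $w_0=O(\sqrt L)$. So Lemma 5 applies to all of them at once.

Suppose $w$ is at least the width of $\mathcal S$ along $u$. Put $x=\frac{1+\alpha}2\log(n/m)+C_\alpha$, with $C_\alpha$ a large constant. Since $b_n\to0$, we have $x=o(q)$.

Choose a threshold with $t=u'v-c\in[\Delta x^2,\Delta(x^2+1)]$. It is in the algorithm's list, since $t=o(w_0)$. Lemma 4(b) gives $F(t)\ge4n/m$. All $\mu_i\ge-w$, so Lemma 4(a) gives $\mu_iF(\mu_i)\ge-\Delta$. By Lemma 5, $z_u(w)$ is within $n^{-\alpha/6}=o(\Delta)$ of a point $z^0\in\mathcal S$ with
$$u'(v-z^0)\le w\,b',\qquad b':=(x^2+2)/q^2.\tag{C.1}$$
In all cases $b_n\le b'=O(b_n)$. If $m=o(n)$ and $\ell\to\infty$, then $b'\le(1+O(\alpha))b_n$.

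Apply (C.1) with $w=w_0$ and $u$ nearest to the inward normal of a facet of $\mathcal S$. Then $z_u(w_0)$ is within $o(w_0)$ of the opposite vertex. By Lemma B.1, the pilot error is $o(w_0)$.

It follows that $w_k$ is at least the width of $\mathcal S$ along $u_k$, and at most $(1+3\alpha)\min_{l\ne k}u_k'(v_k-v_l)$. Put $b''=(1+3\alpha)b'$. By (C.1), the corresponding $z^0$ has barycentric weight at least $1-b''$ on $v_k$. Equivalently,
$$z^0+b''(v_k-\mathrm{cen}(\mathcal S))-v_k\in b''(\mathcal S-\mathrm{cen}(\mathcal S)).$$
The center of the smallest enclosing ball is continuous in the Hausdorff metric. Hence
$$\|v_k^*-v_k\|\le(1+o(1))(2b''-b_n)\,\mathrm{rad}(\mathcal S),$$
which gives both claims. ∎

### C.4 Concealing an atom behind a segment

Let $\phi$ be the standard normal density, $\phi_t=\phi(\cdot-t)$, and $H$ the Hellinger distance. Say that $[-R,0]$ *conceals $t$ at level $\varepsilon$* if there are probability measures $P_0$ on $[-R,0]$ and $P_1$ on $[-R,0]\cup\{t\}$ with
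$$P_0\{0\}\ge\varepsilon,\qquad P_1\{t\}\ge\varepsilon,\qquad H^2(P_0*\phi,P_1*\phi)=o(1/n).$$
We distinguish two cases.

* The *sparse case*: $n^a\le m=o(n)$ and $\varepsilon=(m/n)^{1-o(1)}$.
* The *dense case*: $m\asymp n$, and $\varepsilon<1$ is fixed.

**Lemma C.1.** Fix $\eta\in(0,1)$. Concealment holds uniformly over the following $t\ge0$, where $c>0$ is a small constant.

(a) Let $R$ be an integer with $\sqrt L\ll R\le L$. It holds for $t\le(1-\eta)\tau(\beta)\sqrt L$ in the sparse case, and for $t\le cL^{-3/2}$ in the dense case.

(b) Under (9), let $R\asymp w_0$. It holds for $t\le cb_nR$ in both cases, and for $t\le(1-\eta)b_nR$ in the sparse case if $\ell\to\infty$. Moreover, $P_0$ and $P_1$ give $\{0,t\}$ mass at least $1/2$.

*Proof of (a) for $\beta\ge3/4$.* Let $P_0=\delta_0$ and $P_1=(1-\varepsilon)\delta_0+\varepsilon\delta_t$. Put $b=\sqrt{1-\beta}\in[\sqrt a,1/2]$ and $k=1/(1-b)\in[1,2]$. For $y\ge-1$, we have $(\sqrt{1+y}-1)^2\le|y|^k$. Hence
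$$nH^2\le n\varepsilon^k\int|\phi_t/\phi-1|^k\phi\le2n\varepsilon^ke^{k(k-1)t^2/2}\le n^{-b+b(1-\eta)^2+o(1)}\to0.$$

*Proof of (a) for $\beta\le3/4$.* Let $P_*$ be uniform on the integers in $[-R,0]$, and let $g_*=P_**\phi$. Consider $F=h*\phi$ with
$$\sup_{[-R,0]}|F|\le1,\qquad\int h^2g_*\le nL.\tag{C.2}$$
We first bound $|F(t)-F(0)|$.

The function $F$ is entire. By Cauchy–Schwarz, $|F(z)|^2\le(R+1)nL\,e^{|z-j|^2}$ for each integer $j\in[-R,0]$. Put $L'=\log(e(R+1)nL)\sim L$ and $R'=R/\sqrt{L'}\to\infty$. Then
$$f(z)=\log|F(\sqrt{L'}z)|/L'$$
is subharmonic, and $f\le(1+|z|_+^2)/2$ for $x\ge-R'$.

Define
$$\tilde f=\max\Big\{\frac{y^2}2,\ \frac{f+x/R'}{1+1/R'}\Big\}\quad\text{for }x>-R',\qquad\tilde f=\frac{y^2}2\quad\text{otherwise}.$$
On $-R'<x\le-R'/2$ the maximum equals $y^2/2$, so $\tilde f$ is subharmonic. It vanishes on $(-\infty,0]$. Since $x\le(1+|z|_+^2)/2$, it belongs to $\mathcal F$. Therefore
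$$f\le(1+1/R')\Psi-x/R'\qquad\text{for }x>-R'.\tag{C.3}$$

* In the sparse case, Lemma 2(c) gives a constant $\gamma>1$ with $t/\sqrt{L'}<\tau(\beta/\gamma)$. By (C.3), $|F(t)|\le(n/m)^{(1+o(1))/\gamma}$.
* In the dense case, (C.3) and Lemma 2(a) give $|F|\le4$ on $|z|\le L^{-3/2}$. The Schwarz lemma yields $|F(t)-F(0)|\le5c$.

In either case there is a number $M$ that strictly exceeds $|F(t)-F(0)|$ for all $F$ satisfying (C.2), with $\limsup\varepsilon(1+M)<1$.

In $L^2(1/g_*)$, let $\mathcal C$ be the set of functions $\nu*\phi+e$ such that $\nu$ is a signed measure on $[-R,0]$ with $\|\nu\|_{TV}\le1$, and $\int e^2/g_*\le1/(nL)$. This set is convex and has nonempty interior.

If $\phi_t-\phi\notin M\mathcal C$, a separating functional gives $h\ne0$ with
$$F(t)-F(0)\ge M\Big[\sup_{[-R,0]}|F|+\Big(\frac1{nL}\int h^2g_*\Big)^{1/2}\Big].$$
Scaling the bracket to one contradicts the choice of $M$. So $\phi_t-\phi=\nu*\phi+e$, with $\|\nu\|_{TV}\le M$ and $\int e^2/g_*\le M^2/(nL)$.

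Set
$$P_0=\varepsilon(\delta_0+\nu_+)+a_0P_*,\qquad P_1=\varepsilon(\delta_t+\nu_-)+a_1P_*,$$
where $a_0,a_1\ge1-\varepsilon(1+M)$ make the total masses one. Then $(P_1-P_0)*\phi=\varepsilon(e-g_*\int e)$. The $\chi^2$-divergence is thus at most $\varepsilon^2M^2/(a_0nL)=o(1/n)$.

*Proof of (b).* Let $0=x_0>\dots>x_q=-R$ be the extremal points of $\mathsf C_q(1+2x/R)$ on $[-R,0]$, with Lagrange polynomials $l_j$. Put $\nu=\sum_jl_j(t)\delta_{x_j}-\delta_0$.

The $l_j(t)$ alternate in sign, and $l_0(t)\ge1$. So $\nu$ has total mass zero and
$$1+\|\nu\|_{TV}=\mathsf C_q(1+2t/R)\le e^{2q\sqrt{t/R}}.$$
Suppose $\varepsilon e^{2q\sqrt{t/R}}\le1$. Add the same multiple of $\delta_0$ to $\varepsilon(\delta_0+\nu_+)$ and to $\varepsilon(\delta_t+\nu_-)$ to obtain probability measures $P_0$ and $P_1$. Their first $q$ moments agree, and each gives $\{0,t\}$ mass at least $1/2$.

Center both measures at their common mean, so that their supports lie in $[-2R,2R]$. Jensen's inequality gives $P_0*\phi\ge e^{-2R^2}\phi$. Expanding in Hermite polynomials,
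$$\chi^2\le e^{2R^2}\sum_{j>q}\frac{4(2R)^{2j}}{j!}\le4e^{6R^2}\Big(\frac{4eR^2}q\Big)^q.$$
Note that $R^2\asymp Le^{-\ell}$.

* If $\ell\to\infty$, this bound is $o(1/n)$ for $q=\lceil(1+\eta/4)L/\ell\rceil$. For $t\le(1-\eta)b_nR$ we then have $2q\sqrt{t/R}\le(1-\eta/5)\log(n/m)$, which suffices in the sparse case.
* In general, the bound is $o(1/n)$ for $q=\lceil CL/\ell\rceil$ with $C$ large. For $t\le cb_nR$ we have $2q\sqrt{t/R}\le2C\sqrt c\log(n/m)$. For small $c$, this is at most $\log(1/\varepsilon)$ in both cases. ∎

### C.5 Proof of Theorem 4

Rescale so that $\sigma=1$. Note that $\mathcal R_n=o(s)$.

**Step 1: candidate vertices.** Under (8), let $v$ be a vertex attaining $\rho(V)$, with cone $T$, and put $A=(1-\eta)\tau(\beta)\sqrt L\,A(T)$. Under (9), let $v$ be any vertex, and put $A=(1-\eta)b_n(v-\mathcal S_0)$. In both cases $A\subset-T$ and $\mathrm{rad}(A)=(1-\eta)\mathcal R_n$.

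The center of the smallest enclosing ball lies in the convex hull of its contact points. By Carathéodory's theorem, $\mathrm{cen}(A)=\sum_{j=1}^K\lambda_jx_j$ for contact points $x_j\in A$ and weights $\lambda_j$, with repetitions allowed.

Replace $v$ by $v^{(j)}=v+x_j$. Since $x_j\in-T$, the new simplex contains $\mathcal S_0$. Also $\|x_j\|\le2\mathcal R_n$.

**Step 2: concealing segments.** Set $\varepsilon=2K^2m/n$, which is the sparse case.

Under (8), let $y_j$ be the projection of $x_j$ onto $T$. Then $t_j=\|x_j-y_j\|\le(1-\eta)\tau(\beta)\sqrt L$. The key fact is that $y_j-x_j\in T+T=T$. So the ray from $v^{(j)}$ through $v+y_j$ stays in $v+T$ beyond that point.

By (8), we can choose $R$ as in Lemma C.1(a) with $\Lambda R/s\to0$. The part of the ray of length $R$ starting at $v+y_j$ then lies in $\mathcal S_0$. Its points have barycentric weight $1-o(1)$ on $v$.

Under (9), each contact point is a vertex of $A$, so $x_j=(1-\eta)b_n(v-v_l)$ for some $l$. We use the whole edge from $v$ to $v_l$.

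In both regimes, Lemma C.1 gives measures $P_0^{(j)}$ and $P_1^{(j)}$ on the line containing the segment. The first is supported in $\mathcal S_0$. The second is supported in $\mathcal S_0\cup\{v^{(j)}\}$ and has mass at least $\varepsilon$ at $v^{(j)}$. If $x_j=0$, take both to be $\delta_v$.

**Step 3: priors.** Define
$$\Pi_0=\frac1K\sum_{v_l\ne v}\delta_{v_l}+\frac1{K^2}\sum_{j=1}^KP_0^{(j)}.$$
Obtain $\Pi_j$ by replacing the single term $P_0^{(j)}$ with $P_1^{(j)}$. Let $\mathbb P_j$ be the law of the data when the $r_i$ are drawn independently from $\Pi_j$. By convexity of $H^2$, $\max_j\mathrm{TV}(\mathbb P_j,\mathbb P_0)\to0$.

Under $\Pi_j$, with probability $1-o(1)$, every vertex of the $j$th simplex receives at least $m$ pure points. Each unmoved vertex also receives a fraction at least $1/(3K)$ of the points. A further fraction at least $1/(3K)$ has barycentric weight $1-o(1)$ on $v^{(j)}$. Hence $\lambda_{K-1}(G)\ge(1-o(1))/(3K)\ge1/L$. So the configuration lies in $\Theta_n$ with probability $1-o(1)$.

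**Step 4: proof of (a).** Given any point $x$, let $\bar x$ be its projection onto the smallest ball containing $A$. Then
$$\|\bar x-x_j\|\le\min\{\|x-x_j\|,\,2\,\mathrm{rad}(A)\},\qquad\sum_j\lambda_j\|\bar x-x_j\|^2\ge\mathrm{rad}(A)^2.$$
It follows that
$$\sum_j\lambda_j\,\mathbf 1\{\|x-x_j\|\ge(1-\eta)\,\mathrm{rad}(A)\}\ge\eta/4.\tag{C.4}$$

Let $\hat v$ be the column of $\hat V$ nearest to $v$. If the loss for the $j$th simplex is below $\mathcal R_n$, then $\hat v$ is the column matched with $v^{(j)}$. Apply (C.4) with $x=\hat v-v$ and take expectations under $\mathbb P_0$. By Step 3,
$$\sum_j\lambda_j\,\mathbb P_j\big(\mathrm{err}(\hat V)\ge(1-\eta)^2\mathcal R_n\big)\ge\eta/4-o(1).$$
This proves (a).

**Step 5: proof of (b).** Passing to subsequences, we may assume that $m=o(n)$ or $m\asymp n$.

If $m=o(n)$, repeat Steps 1–4. Under (9), use $cb_n$ in place of $(1-\eta)b_n$.

If $m\asymp n$, apply the dense case of Lemma C.1 along one edge at $v$, with $\varepsilon=(1+c_2)/2$. We may take $t\asymp\mathcal R_n$ with $t\le2\mathcal R_n$. Give weight $1/K$ to $P_0$ or to $P_1$, and weight $1/K$ to each other vertex.

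As in Step 3, both priors produce configurations in $\Theta_n$ with probability $1-o(1)$. The two data laws have total variation distance $o(1)$, while the two simplices differ by $t$ at one vertex. So every estimator has loss at least $t/2$ with probability at least $1/2-o(1)$ under one of them. ∎
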